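# Sharp Limits of Preconditioned Langevin Dynamics with Non-Gaussian Score-Based Priors for Linear Bayesian Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Baldassari, Garnier, Sølna and de Hoop showed that preconditioning gives score-based Langevin dynamics a uniform convergence rate across the modes of an infinite-dimensional linear inverse problem. Their rate for non-Gaussian priors assumes convex mode potentials and a diagonal forward operator. Either assumption can be dropped alone. We show that they cannot be dropped together, and we compute the cost. We consider product priors whose potentials have bounded curvature and are square-summable perturbations of strongly convex ones. Let $\Gamma_N$ be the largest convexity defect of the prior along a segment on which at most $N$ modes vary. For every such prior, some problem with $N$ observations forces a relaxation time of order at least $e^{\Gamma_N}$ on every preconditioner. Conversely, the optimal preconditioner of the Gaussian theory converges in Kullback–Leibler divergence on the time scale $e^{\Gamma_N}$, up to a factor $o(\sqrt N)$, for all forward operators, noise levels and data. A rate independent of $N$ exists exactly when the prior is a bounded perturbation of a strongly log-concave product measure. We also construct priors for which every preconditioner is exponentially slow on typical data.

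## 1 Introduction

In many Bayesian inverse problems the unknown is a function, and a sampler is useful only if its speed survives mesh refinement [2]. For Langevin dynamics this calls for a preconditioner, which puts coarse and fine scales on a common clock. The same need arises when the prior is supplied by a score-based generative model (SGM) on a Hilbert space [3].

Baldassari, Garnier, Sølna and de Hoop [1] analyzed this sampler for linear observations $y=AX_0+\text{noise}$. For a Gaussian prior with covariance $C_\mu$ and noise level $\sigma$, they found that
$$C_\star=[C_\mu^{-1}+\sigma^{-2}A^\top A]^{-1},$$
corrected for the score error, makes all modes relax at the same rate. They also considered non-Gaussian priors with independent modes, and obtained a uniform rate when the mode potentials are convex and $A^\top A$ is diagonal. Since the purpose of an SGM is to learn priors that need not be log-concave, one would like to know how far this uniform rate extends.

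A simple example shows that there is a limit. Add a cosine of amplitude $j^{-3/4}$ and bounded curvature to the potential of the $j$-th mode of a Gaussian prior, as in Section 6. The new prior is equivalent to the Gaussian one. For every diagonal forward operator, $C_\star$ gives a relaxation time of at most $e^2$. Now observe $N$ weighted differences of consecutive modes, with small noise. The relaxation time can be $\exp\big((4-\pi+o(1))N^{1/4}\big)$, whichever preconditioner is used. No problem with $N$ observations has a larger exponent, although infinitely many modes are non-convex and their total non-convexity is infinite.

In this work we prove the general law behind this example. For each prior in the class of Section 2, the worst relaxation time $T_N$ over problems with $N$ observations, under the best preconditioner, satisfies
$$c\,e^{\Gamma_N}\le T_N\le K(1+\Omega_N)\,e^{\Gamma_N}.\tag{1}$$
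Here $\Gamma_N$ is an explicit convexity defect, $\Omega_N=o(\sqrt N)$ is the sum of the $N$ largest perturbation amplitudes, and $c,K$ do not depend on $N$. Section 3 proves the lower bound and characterizes the priors that admit a uniform rate. Section 4 proves the upper bound, which is the harder half and is attained by $C_\star$. Section 5 treats data drawn from the model, and Section 6 gives explicit examples.

**Related Work.** The closest work is [1], whose sampler and preconditioner we study. Its authors have since obtained dimension-uniform guarantees for annealed Langevin dynamics on Gaussian mixtures with diagonal covariances [4, 5]. Known obstructions to sampling come from score errors [6, 7], computational reductions [8, 9], or nonlinear forward maps [10]. Ours holds with an exact score, a linear forward map and a product prior, and its exponent is exact for each prior.

For product priors that are not log-concave, Fan, Guan, Shen and Wu [11] prove a log-Sobolev inequality for the linear model at high noise, using the method of [12]. At zero noise, uniform inequalities are known for the constraint that fixes the sum of identically distributed coordinates [13, 14, 15]. Those results allow potentials that do not decay, so ours does not contain them. They do not address the dependence on $N$ for arbitrary $A$ and $\sigma$. In that generality, the classical Holley–Stroock bound charges for every non-convex mode, and it is infinite in the example above.

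The shape of (1) has a counterpart in optimization. By the Shapley–Folkman lemma, the duality gap of a separable problem with $N$ linear constraints is at most the sum of the $N$ largest non-convexities [16, 17]. In fixed dimension and at low temperature, energy barriers determine the spectral gap [18]. We know of no earlier Shapley–Folkman law for relaxation times at fixed temperature in unbounded dimension.

Our proofs borrow three ideas. We treat nearly log-concave measures [19] by localization [20]. We use a two-scale decomposition of entropy, as in [12, 21]. The planting argument of Section 5 follows [22, 23].

## 2 Langevin Posterior Sampling with Product Score-Based Priors

Let $H$ be a separable Hilbert space with orthonormal basis $(v_j)$, and let $C_\mu v_j=\mu_jv_j$ with $\mu_j>0$ summable. We write $X=\sum_j\sqrt{\mu_j}\,x_jv_j$. The data are $y=AX_0+\sigma\xi$, where $A:H\to\mathbb R^N$ is bounded and $\xi\sim\mathcal N(0,I_N)$.

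In [1, Section 5] the SGM is trained with a diagonal noise covariance $C$, with eigenvalues $\lambda_j$. Both the score at diffusion time $\tau$ and its approximation act mode by mode. Any such score model can be written as
$$\langle \widehat S(X),v_j\rangle=-\lambda_j\mu_j^{-1/2}\,V_j'(x_j).$$
The potentials $V_j$ absorb $\tau$ and the score error. We call *prior* the law under which the $x_j$ are independent with densities proportional to $e^{-V_j}$, and we denote its posterior by $\pi_y$.

**Assumption 1.** We have $V_j=U_j+\psi_j$, with $U_j,\psi_j\in C^2(\mathbb R)$ and
$$1\le U_j''\le\beta,\qquad |V_j''|\le\beta,\qquad|\psi_j|\le\omega_j,\qquad\|\omega\|^2:=\sum_j\omega_j^2<\infty .$$
Also $\sup_j|U_j'(0)|<\infty$, so that the prior is carried by $H$.

The curvature bound says that the score is Lipschitz in the coordinates $x_j$. When $U_j(x)=x^2/2$, square-summability and Kakutani's theorem make the prior equivalent to $\mathcal N(0,C_\mu)$, as in [1].

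For a preconditioner $P$, consider
$$dX_t=P\big[C^{-1}\widehat S(X_t)+\sigma^{-2}A^\top(y-AX_t)\big]dt+\sqrt{2P}\,dW_t.\tag{2}$$
The sampler of [1] is the case $P=C$. We allow $P$ to be non-diagonal and to depend on $A$, $\sigma$ and $y$. The Dirichlet form of (2) is
$$\mathcal E_P(f)=\int\big\langle C_\mu^{-1/2}PC_\mu^{-1/2}\nabla_xf,\nabla_xf\big\rangle\,d\pi_y .$$
Let $t_{\rm rel}(P)\le t_{\rm KL}(P)$ be the smallest constants such that
$$\operatorname{Var}_{\pi_y}f\le t_{\rm rel}(P)\,\mathcal E_P(f),\qquad \operatorname{Ent}_{\pi_y}f^2\le2\,t_{\rm KL}(P)\,\mathcal E_P(f)$$
for all Lipschitz functions $f$ of finitely many modes. These are the time scales on which the $\chi^2$ and Kullback–Leibler divergences from $\pi_y$ decay. In the diagonal Gaussian case, $1/t_{\rm rel}$ is the infimum of the mean reversion rates of [1]. We work only with these inequalities, so no solution theory for (2) is needed.

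Multiplying $P$ by a scalar only rescales time, so we normalize by $P\preceq C_\mu$. This admits $C_\mu$ and $C_\star$, the two choices recommended in [1]. It also admits, in any truncation, every $P$ for which the preconditioned Hessian of the negative log-posterior is everywhere at most $1$, because $\sup V_j''\ge1$ for all $j$. Define
$$T_N=\sup_{A,\sigma,y}\ \inf_{P\preceq C_\mu}t_{\rm rel}(P),\qquad T_N^\star=\sup_{A,\sigma,y}t_{\rm KL}(C_\star),$$
with suprema over problems with $N$ observations. Then $T_N\le T_N^\star$.

Two cases follow from the classical criteria recalled in Appendix B. If every $\psi_j$ vanishes, then $t_{\rm KL}(C_\star)\le1$ for all $A$. If $A^\top A$ is diagonal, tensorization gives $t_{\rm KL}(C_\star)\le e^{2\max_j\omega_j}$.

To treat the general case, define the *convexity defect* of a function $F$ by
$$\operatorname{def}_\theta(F)=\sup_{a,b}\big[F((1-\theta)a+\theta b)-(1-\theta)F(a)-\theta F(b)\big],\qquad\operatorname{def}(F)=\sup_{0<\theta<1}\operatorname{def}_\theta(F).$$
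In one dimension, $\operatorname{def}(F)$ is the supremum of the difference between $F$ and its convex envelope. Put $\delta_j(\theta)=\operatorname{def}_\theta(V_j)\in[0,2\omega_j]$, and
$$\Gamma_N=\sup_{0<\theta<1}\ \sup_{|J|=N}\sum_{j\in J}\delta_j(\theta),\qquad\Omega_N=\sup_{|J|=N}\sum_{j\in J}\omega_j .$$
Square-summability gives $\Omega_N=o(\sqrt N)$.

## 3 Lower Bounds in the Non-Diagonal Setting

Under a diagonal operator, each mode crosses its own barrier independently. A non-diagonal operator can force $N$ modes to cross together.

**Theorem 3.1.** *Under Assumption 1, for every $N\ge1$,*
$$T_N\ge\beta^{-1}e^{\Gamma_N-1}.$$

The proof, in Appendix A.2, uses $N-1$ observations to confine $N$ modes to a line, and one more to balance two wells on that line. The bound also covers two extensions of (2).

- It holds for state-dependent preconditioners $P(X)\preceq C_\mu$ with the reversible drift correction. The proof uses only $\mathcal E_P\le\mathcal E_{C_\mu}$.
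- It holds, as $\tau\to0$, for the sampler of [1] with the exact score and a non-diagonal training covariance $C\preceq C_\mu$. Indeed, the noised sample $e^{-\tau/2}X_0+\mathcal N(0,(1-e^{-\tau})C)$ tends to $X_0$ in mean square, uniformly in $C$. The likelihood is bounded and continuous, so the variance and the $\mathcal E_{C_\mu}$-energy of a fixed smooth test function with bounded derivatives converge.

We can now say exactly which priors keep the uniform rate of [1] for all linear problems.

**Theorem 3.2.** *Under Assumption 1, the following are equivalent.*

1. $\sup_NT_N^\star<\infty$.
2. $\sup_NT_N<\infty$.
3. *There is $T<\infty$ such that $\operatorname{Cov}(\pi_y)\preceq TC_\mu$ for all $N,A,\sigma,y$.*
4. *There is $\alpha>0$ such that each $V_j$ is the sum of an $\alpha$-strongly convex function and a function $\chi_j$, with $\sum_j\operatorname{osc}\chi_j<\infty$.*

The proof is in Appendix A.3. Condition 4 is the textbook sufficient condition of Bakry–Émery and Holley–Stroock, and the theorem shows that it is necessary. When it fails, condition 3 shows that linear observables already detect the failure.

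## 4 The Reach of Preconditioning

Theorem 3.1 involves only $N$ modes. An operator of rank $N$ can couple infinitely many, so one might expect much worse instances. We now show that there are none.

Let
$$p_j=\frac{\langle C_\star v_j,v_j\rangle}{\mu_j}\in(0,1],\qquad\ell_j=1-p_j .$$
The ratios $p_j$ are those that appear in the error analysis of [1], evaluated at $C_\star$. The $\ell_j$ are ridge leverage scores. They are the diagonal entries of $I-C_\mu^{-1/2}C_\star C_\mu^{-1/2}$, a positive contraction of rank at most $N$. Hence $\sum_j\ell_j\le N$.

**Theorem 4.1.** *Let Assumption 1 hold, and set $K=\exp(7+16\beta\|\omega\|^2)$. For all $N,A,\sigma,y$,*
$$t_{\rm KL}(C_\star)\le K\Big(1+\sum_j\ell_j\omega_j\Big)\exp\Big(\sup_{0<\theta<1}\sum_j\ell_j\,\delta_j(\theta)\Big).\tag{3}$$
*Consequently,*
$$\beta^{-1}e^{\Gamma_N-1}\le T_N\le T_N^\star\le K(1+\Omega_N)\,e^{\Gamma_N}.\tag{4}$$

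The idea is to split each potential in the proportions $\ell_j$ and $p_j$. Smoothing $\psi_j$ at scale $\sqrt{\omega_j}$ turns $V_j$ into a strongly convex function $\bar V_j$. The difference $V_j-\bar V_j$ is the second derivative of a function of size $\omega_j^2$. Mode $j$ can fluctuate on the scale $\sqrt{p_j}$, so the local average of this difference is $O(\omega_j^2/p_j)$.

Replacing $V_j$ by $\ell_jV_j+p_j\bar V_j$ therefore costs only $O(\omega_j^2)$, which is summable. What remains has convexity defect at most $\sup_\theta\sum_j\ell_j\delta_j(\theta)$, and localization turns this into a log-Sobolev inequality. Appendix B gives the complete proof.

The theorem has the following consequences.

- The preconditioner $C_\star$ is derived from a Gaussian calculation and ignores the $\psi_j$. It is nevertheless optimal in the worst case, up to the factor $e\beta K(1+\Omega_N)$, for every prior in the class.
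- The bound is uniform in the data, the noise level and the discretization. In its last form, $N$ may be replaced by the effective dimension $\lceil\sum_j\ell_j\rceil$.
- By Lemma A.2, $\Gamma_N$ lies between one half of, and the whole of, the sum of the $N$ largest values of $\operatorname{def}(V_j)$. That sum is the quantity in the duality-gap bound of [17]. The sharp exponent differs from it by requiring a common $\theta$.

## 5 Sampling with Typical Data

The law (4) concerns worst-case data. Preconditioning can also fail when $y$ is drawn from the model and the sampler starts in equilibrium. A perturbation of arbitrarily small fixed amplitude on the first $n$ modes is enough.

**Theorem 5.1.** *For every $\omega\in(0,1]$ there are $k,\sigma,\gamma>0$ with the following property. For large $n$, let*
$$V_j(x)=\tfrac12x^2+\omega\cos(kx)\quad(j\le n),\qquad V_j(x)=\tfrac12x^2\quad(j>n).$$
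*There is an operator $A$ with $N\le n$ rows such that, with probability at least $1-50e^{-\gamma n}$ over $y$ drawn from the model, some Lipschitz function $f$ of the first $n$ modes satisfies*
$$|f|\le1,\qquad\operatorname{Var}_{\pi_y}f\ge\tfrac12,\qquad\mathcal E_P(f)\le e^{-\gamma n}\quad\text{for all }P\preceq C_\mu .$$

The proof is in Appendix C. By the spectral theorem, the stationary autocorrelation of $f$ at lag $t$ is at least $1-2te^{-\gamma n}$. Since $f$ is bounded and has variance of order one, the slowdown affects the bulk of the posterior. For the same priors, every diagonal problem has $t_{\rm KL}(C_\star)\le e^{2\omega}$.

## 6 Illustrations

The calculations for these examples are in Appendix D.

**Cosine priors.** Let
$$V_j(x)=\tfrac12x^2+\omega_j\cos\Big(x\sqrt{\pi/(2\omega_j)}\Big),$$
with $\omega_j$ positive, decreasing and square-summable. Then $\beta=1+\pi/2$ and $\Gamma_N=(1-\pi/4)\Omega_N$. For $\omega_j=j^{-a}$ with $1/2<a<1$, (4) gives
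$$\log T_N=\frac{1-\pi/4}{1-a}\,N^{1-a}+O(\log N).$$
For $\omega_j=b/j$, it gives $T_N=N^{(1-\pi/4)b}$ up to a factor $O(\log N)$. These exponents are attained at $y=0$ and small noise by observing $x_j/\sqrt{\omega_j}-x_{j+1}/\sqrt{\omega_{j+1}}$ for $j\le N$.

**The diffusion time.** Take the cosine prior with $\omega_j=j^{-a}$, train with $C=C_\mu$, and use the exact score at time $\tau$. Smoothing makes the high modes convex, so a uniform rate exists for each $\tau>0$. It deteriorates rapidly as the smoothing is removed:
$$\log\sup_NT_N\asymp\tau^{-(1-a)/a}\qquad(\tau\to0).$$

**The prefactor is needed.** There are log-concave priors satisfying Assumption 1 with $\Gamma_N=0$ and $T_N\ge c\,\Omega_N\to\infty$.

**Decay of the perturbations is needed.** There is a potential $V$ such that the choice $V_j=V$ satisfies all of Assumption 1 except square-summability, and $\liminf_N(\log T_N)/\Gamma_N>1$. Thus (4) is not a formal consequence of separability.

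## 7 Discussion and Future Work

For the priors of Assumption 1, we determined the worst-case exponent of preconditioned Langevin dynamics. The preconditioner of [1] attains it, and the uniform rate survives exactly for bounded perturbations of strongly log-concave priors.

The results have three limitations. They assume independent modes and bounded curvature. The lower bounds concern reversible Langevin dynamics, and do not exclude faster annealed or non-local samplers. The exact exponent is a worst-case one, and Theorem 5.1 gives no matching law for typical data.

Finding that law remains open. So does the worst-case exponent for identically distributed modes, which by Section 6 can exceed $\Gamma_N$.

## A Proofs of Section 3

### A.1 Two lemmas

Fix a set $J$ of $N$ modes, a point $a\in\mathbb R^J$ and a unit vector $e\in\mathbb R^J$. For $h\in\mathbb R$, let
$$u(t)=\sum_{j\in J}V_j(a_j+te_j),\qquad\nu_h(dt)\propto e^{-u(t)+ht}dt .$$
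Then $|u''|\le\beta$, and $u$ grows at least quadratically.

**Lemma A.1.** *There is a sequence of problems with $N$ observations along which the posterior density of $t=\langle e,x_J-a\rangle$ converges to that of $\nu_h$ in $L^1((1+t^2)dt)$. In particular, $T_N$ is at least the Poincaré constant of $\nu_h$.*

*Proof.* Let the rows of $Q$ be an orthonormal basis of $e^\perp$. Take $\sigma=1$ and
$$AX=\big(kQx_J,\ k^{-1}\langle e,x_J\rangle\big),\qquad y=(kQa,\ kh).$$
Write $x_J=a+te+k^{-1}Q^\top w$. The posterior density of $(t,w)$ is proportional to
$$\exp\Big(-\sum_{j\in J}V_j(x_j)+ht-\tfrac12|w|^2-\tfrac1{2k^2}\langle e,x_J\rangle^2\Big).$$
As $k\to\infty$, this tends to $e^{-u(t)+ht-|w|^2/2}$. Since $\sum_JV_j(x_j)\ge\frac14(t+\langle e,a\rangle)^2-\text{const}$, dominated convergence applies with the weight $1+t^2$. Finally, a function $f=F(t)$ has $\mathcal E_P(f)\le\int F'(t)^2d\pi_y$ for all $P\preceq C_\mu$. ∎

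The next fact is from [24]. We include its short proof.

**Lemma A.2.** *A continuous $F:\mathbb R\to\mathbb R$ satisfies $\operatorname{def}(F)\le2\operatorname{def}_{1/2}(F)$.*

*Proof.* Given $a<b$, subtract an affine function so that $F(a)=F(b)=0$. Let $m$ maximize $F$ on $[a,b]$, and assume by symmetry that $2m-a\le b$. Then
$$F(m)\le\tfrac12F(2m-a)+\operatorname{def}_{1/2}(F)\le\tfrac12F(m)+\operatorname{def}_{1/2}(F).\qquad∎$$

### A.2 Proof of Theorem 3.1

The Cramér–Rao inequality gives $\operatorname{Var}_{\nu_h}t\ge1/\mathbb E_{\nu_h}u''\ge1/\beta$. By Lemma A.1, this settles the case $\Gamma_N\le1$.

Otherwise fix $\Gamma\in(1,\Gamma_N)$. By the definition of $\Gamma_N$, there are a set $J$, a line in $\mathbb R^J$, and points $t_0<t_*<t_1$ such that $u(t_*)$ exceeds the chord over $[t_0,t_1]$ by at least $\Gamma$. Let $h$ be the slope of this chord, and write $\nu_h=e^{-w}dt$. Then
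$$w(t_*)\ge\max\{w(t_0),w(t_1)\}+\Gamma .$$
Move $t_0$ and $t_1$ to minimizers of $w$ on $(-\infty,t_*]$ and $[t_*,\infty)$. Then move $t_*$ to a maximizer on $[t_0,t_1]$. The inequality persists, and all three points are now critical.

Let $s=\beta^{-1/2}$, and let $I_0,I_*,I_1$ be the intervals of radius $s$ about these points. Taylor's formula gives
$$w\ge w(t_*)-\tfrac12\ \text{ on }I_*,\qquad w\le w(t_*)-\Gamma+\tfrac12\ \text{ on }I_0\cup I_1 .$$
Since $\Gamma>1$, the interval $I_*$ is disjoint from the other two. Let $F$ equal $0$ to the left of $I_*$, equal $1$ to its right, and be affine on it. Then
$$\int F'^2d\nu_h\le\frac{e^{-w(t_*)+1/2}}{2s},\qquad\operatorname{Var}_{\nu_h}F\ge\tfrac12\min_{i=0,1}\nu_h(I_i)\ge s\,e^{-w(t_*)+\Gamma-1/2}.$$
Lemma A.1 gives $T_N\ge2\beta^{-1}e^{\Gamma-1}$. Let $\Gamma\uparrow\Gamma_N$. ∎

This proof used only $|V_j''|\le\beta$ and $V_j(x)\ge x^2/4-\text{const}$.

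### A.3 Proof of Theorem 3.2

The implication $1\Rightarrow2$ is immediate, and $2\Rightarrow3$ follows by testing linear functions. Under condition 4, facts (F1) and (F2) below give
$$t_{\rm KL}(C_\star)\le\frac{\exp(\sum_j\operatorname{osc}\chi_j)}{\min(\alpha,1)}$$
in every truncation. The limit is taken as in Step 5 of Appendix B.2, which proves $4\Rightarrow1$.

Assume condition 3, and fix a line as in A.1. By Lemma A.1, every $\nu_h$ has variance at most $T$. Thus $\Lambda(h)=\log\int e^{-u+ht}dt$ satisfies $\Lambda''\le T$, and its Legendre transform $\Lambda^*$ is $1/T$-strongly convex. We compare $u$ with $\Lambda^*$.

A probability density $e^{-w}$ with $w''\le\beta$ is bounded by $\sqrt{\beta/2\pi}$, as one sees by expanding $w$ at its minimum. Applying this to every $\nu_h$ gives
$$u(t)\ge\Lambda^*(t)-\tfrac12\log(\beta/2\pi).$$
Conversely, given $t$, choose $h$ so that $\nu_h=e^{-w}ds$ has mean $t$. This is possible because $\nu_0$ has full support and $\Lambda$ is finite. The function $w(s)+\beta(s-t)^2/2$ is convex. Jensen's inequality and the Gaussian bound on differential entropy give
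$$u(t)-\Lambda^*(t)=w(t)\le\mathbb E_{\nu_h}w+\tfrac12\beta T\le\tfrac12\log(2\pi eT)+\tfrac12\beta T .$$
Hence $\operatorname{osc}(u-\Lambda^*)\le\frac12\log(e\beta T)+\frac12\beta T\le\beta T$. It follows that $u-t^2/(2T)$ has convexity defect at most $\beta T$.

Put $\widetilde V_j=V_j-x^2/(2T)$. The last bound holds on every line in finitely many modes, and the endpoints can be chosen separately in each mode. Therefore $\sum_j\operatorname{def}_{1/2}(\widetilde V_j)\le\beta T$. Let $\chi_j$ be $\widetilde V_j$ minus its convex envelope. Lemma A.2 gives $\sum_j\operatorname{osc}\chi_j\le2\beta T$, which is condition 4 with $\alpha=1/T$. ∎

## B Proofs of Section 4

For a probability measure $\nu$ on a Euclidean space, let $L(\nu)$ be the best constant in $\operatorname{Ent}_\nu f^2\le2L(\nu)\int|\nabla f|^2d\nu$. We use three standard facts [25] and the localization lemma [20].

- **(F1)** If $\nu$ is $\alpha$-strongly log-concave, possibly supported on a convex subset, then $L(\nu)\le1/\alpha$. Moreover, the means of $\nu'$ and $\nu$ differ by at most $\sqrt{2\,\mathrm{KL}(\nu'\|\nu)/\alpha}$, for every $\nu'$.
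- **(F2)** If $d\nu'\propto e^{-\chi}d\nu$, then $L(\nu')\le e^{\operatorname{osc}\chi}L(\nu)$.
- **(F3)** $L(\nu*\nu')\le L(\nu)+L(\nu')$.
- **(F4)** Let $g_1,g_2$ be continuous on a closed ball, with $\int g_1>0$ and $\int g_2=0$. Then there is a log-concave probability measure $\eta$ on a segment of the ball, possibly a point, with $\int g_1d\eta>0$ and $\int g_2d\eta=0$.

### B.1 Two lemmas

**Lemma B.1.** *Let $\nu\propto e^{-W}$ be a probability measure on $\mathbb R^n$, with $W$ continuous. If $\operatorname{def}(W-\frac\alpha2|x|^2)\le\Gamma$, then $L(\nu)\le e^\Gamma/\alpha$.*

*Proof.* Put $L=e^\Gamma/\alpha$. Suppose that a smooth bounded $f$ with bounded gradient violates the inequality with constant $L$. Then it also does so for the restriction of $\nu$ to a large ball. Normalize $f$ so that $f^2$ has mean one under that restriction, and apply (F4) to
$$g_1=(f^2\log f^2-2L|\nabla f|^2)e^{-W},\qquad g_2=(f^2-1)e^{-W}.$$
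The segment is not a point, because $g_2=0$ implies $g_1\le0$ at a point. So the probability measure proportional to $e^{-W}\eta$ violates the one-dimensional inequality with constant $L$.

Parametrize the segment by arclength $t$. The function $W-\alpha t^2/2$ exceeds its convex envelope by an amount in $[0,\Gamma]$. Hence $e^{-W}\eta$ is a perturbation, of oscillation at most $\Gamma$, of an $\alpha$-strongly log-concave measure. This contradicts (F1) and (F2). ∎

**Lemma B.2.** *Let $\nu\propto e^{-W}$ with $\nabla^2W\succeq-\beta I$, and let $\bar\nu=\nu*\mathcal N(0,(2\beta)^{-1}I)$. Then $L(\nu)\le\beta^{-1}+4L(\bar\nu)$.*

*Proof.* We have $\nu=\int\nu^a\,\bar\nu(da)$, where $\nu^a\propto e^{-W(x)-\beta|x-a|^2}$ is $\beta$-strongly log-concave. Let $g(a)^2=\nu^a(f^2)$. Then
$$\operatorname{Ent}_\nu f^2=\int\operatorname{Ent}_{\nu^a}f^2\,\bar\nu(da)+\operatorname{Ent}_{\bar\nu}g^2 .$$
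By (F1), the first term is at most $2\beta^{-1}\int|\nabla f|^2d\nu$. For the second, use both parts of (F1):
$$2g|\nabla g|=2\beta\,|\operatorname{Cov}_{\nu^a}(f^2,x)|\le2\beta g\sqrt{2\beta^{-1}\operatorname{Ent}_{\nu^a}f^2}\le4g\sqrt{\nu^a(|\nabla f|^2)} .$$
Thus $\int|\nabla g|^2d\bar\nu\le4\int|\nabla f|^2d\nu$. ∎

### B.2 Proof of Theorem 4.1

Let $G=\sigma^{-1}AC_\mu^{1/2}$ and $B=I+G^\top G$, so that $p_j=(B^{-1})_{jj}$. We first work with finitely many modes. The posterior potential is
$$W_0(x)=\sum_jV_j(x_j)+\tfrac12|Gx-y/\sigma|^2 .$$
We use the Euclidean structure $|x|_B^2=x^\top Bx$, in which $L(\pi_y)=t_{\rm KL}(C_\star)$. Set
$$\Gamma=\sup_\theta\sum_j\ell_j\delta_j(\theta),\qquad\alpha=\Big(1+\sum_j\ell_j\omega_j\Big)^{-1}.$$

*Step 1: convexifying one mode.* Let $\psi_{j,t}$ be the convolution of $\psi_j$ with $\mathcal N(0,t)$, and put
$$\bar V_j=U_j+\psi_{j,2\omega_j},\qquad r_j=V_j-\bar V_j .$$
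If $\omega_j=0$, this means $\bar V_j=U_j$ and $r_j=0$. For a standard normal $Z$ we have $\mathbb E|Z^2-1|<1$, so $|\psi_{j,t}''|\le\omega_j/t$. Hence
$$\tfrac12\le\bar V_j''\le2\beta,\qquad|r_j|\le2\omega_j .$$
The heat equation gives
$$r_j=R_j'',\qquad R_j=-\frac12\int_0^{2\omega_j}\psi_{j,t}\,dt,\qquad|R_j|\le\omega_j^2 .$$

*Step 2: a comparison measure.* Let $q_j=p_j+\alpha\ell_j\in[\alpha,1]$. For $s\in[0,1]$, define
$$W_s=W_0-s\sum_jq_jr_j(x_j),\qquad\pi^s\propto e^{-W_s}.$$
The mode potentials of $W_s$ are convex combinations of $V_j$ and $\bar V_j$. Therefore
$$-\beta B\preceq\nabla^2W_s\preceq2\beta B.\tag{5}$$
At $s=1$,
$$W_1=(1-\alpha)\sum_j\ell_jV_j(x_j)+\Big[\sum_jq_j\bar V_j(x_j)+\tfrac12|Gx-y/\sigma|^2\Big].$$
The first term has convexity defect at most $\Gamma$, and the bracket has Hessian at least $\frac\alpha2B$. By Lemma B.1,
$$L(\pi^1)\le2e^\Gamma/\alpha.\tag{6}$$

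*Step 3: the smoothed measures are comparable.* Define
$$m_s(a)=\int\exp\big(-W_s(x)-\beta|x-a|_B^2\big)\,dx .$$
Fix $s$ and $a$. Let $\Theta=W_s+\beta|\cdot-a|_B^2$, and let $\mathbb E$ denote expectation under the density proportional to $e^{-\Theta}$. By (5), $\beta B\preceq\nabla^2\Theta\preceq4\beta B$. Also,
$$\partial_s\log m_s(a)=\sum_jq_j\,\mathbb E\,r_j(x_j).$$

For a given $j$, let $z$ be the $j$-th column of $B^{-1}$ divided by $p_j$. Then $z_j=1$ and $|z|_B^2=1/p_j$. Consequently
$$r_j(x_j)=\partial_z^2[R_j(x_j)],\qquad0\le\partial_z^2\Theta\le4\beta/p_j .$$
We now integrate by parts along $z$. There are no boundary terms, since $R_j$ and its first two derivatives are bounded, $\nabla\Theta$ grows at most linearly, and $e^{-\Theta}$ has Gaussian tails. We obtain
$$\mathbb E\,r_j=\mathbb E\big[R_j\big((\partial_z\Theta)^2-\partial_z^2\Theta\big)\big],\qquad\mathbb E(\partial_z\Theta)^2=\mathbb E\,\partial_z^2\Theta .$$
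Hence $|\mathbb E\,r_j|\le8\beta\omega_j^2/p_j$.

Use this estimate for the part $p_j$ of $q_j$, and $|r_j|\le2\omega_j$ for the part $\alpha\ell_j$. This gives
$$|\partial_s\log m_s(a)|\le8\beta\sum_j\omega_j^2+2\alpha\sum_j\ell_j\omega_j\le8\beta\|\omega\|^2+2 .$$
The bound holds for every $a$, so
$$\operatorname{osc}\log(m_0/m_1)\le D:=16\beta\|\omega\|^2+4.\tag{7}$$

*Step 4: removing the smoothing.* After normalization, $m_s$ is the density of $\bar\pi^s=\pi^s*\mathcal N(0,(2\beta B)^{-1})$. Recall that $\beta\ge1$. By (6) and (F3),
$$L(\bar\pi^1)\le2e^\Gamma/\alpha+\tfrac1{2\beta}\le\tfrac52e^\Gamma/\alpha .$$
By (7) and (F2), $L(\bar\pi^0)\le\frac52e^{D+\Gamma}/\alpha$. Lemma B.2 applies by (5), and yields
$$L(\pi_y)\le\beta^{-1}+10\,e^{D+\Gamma}/\alpha\le e^{D+3}e^\Gamma/\alpha .$$
This is (3) for finitely many modes.

*Step 5: infinitely many modes.* Let $A_n$ be $A$ composed with the projection onto the first $n$ modes. Its posterior is the product of an $n$-dimensional posterior and the remaining prior modes. Thus (3) holds for it on functions of the first $n$ modes.

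The likelihoods are bounded by one and converge pointwise on $H$, so these posteriors converge to $\pi_y$ in total variation. The corresponding operators $B_n^{-1}-B^{-1}$ have rank at most $2N$ and tend to zero in norm, hence in trace norm. In particular $\sum_j|\ell_j^{(n)}-\ell_j|\to0$. For a fixed bounded Lipschitz function of finitely many modes, both sides of the log-Sobolev inequality therefore converge. Truncation extends it to all Lipschitz functions, which proves (3).

Finally, $0\le\ell_j\le1$ and $\sum_j\ell_j\le N$. So for every nonnegative sequence $c_j\to0$, the sum $\sum_j\ell_jc_j$ is at most the sum of its $N$ largest terms. With Theorem 3.1, this proves (4). ∎

## C Typical Data: Technical Details

We prove Theorem 5.1. Only the first $n$ modes matter.

*Step 1: the operator.* By Kashin's theorem [26], there is an absolute constant $c_0\in(0,1]$ such that $\mathbb R^n$ has a subspace of dimension $\lfloor n/2\rfloor$ on which $\|z\|_1\ge c_0\sqrt n\,|z|$. Let $E$ be a subspace of it, of dimension $m=\lfloor\eta n\rfloor$. We observe the projection of $x$ onto $E^\perp$, with noise $\sigma\xi$. Let $\pi^E$ be the posterior law of the projection of $x$ onto $E$.

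Put $b=-\mathbb E\cos(kx_1)$ under the prior. As $k\to\infty$, the angle $kx_1$ modulo $2\pi$ converges in law to the density proportional to $e^{-\omega\cos}$. Hence $b\ge b_0(\omega)>0$ for large $k$. Define
$$\rho=\frac{c_0}8,\qquad\Delta=\frac{b_0c_0^2\rho^2}{2\pi^2},\qquad\gamma=\frac{\Delta^2}{160},\qquad\varepsilon=\min\{\rho,\sqrt{\gamma/2}\}.$$
Choose $\eta\le1/2$ with $(8\rho/\varepsilon)^\eta\le e^\gamma$. None of these constants depends on $k$, which is fixed in Step 4. Set
$$\sigma=\frac\Delta{8k},\qquad r=\frac{\rho\sqrt n}k,\qquad r_0=\frac{\varepsilon\sqrt n}k .$$

Let $\mathcal A=\{z\in E:r\le|z|\le8r\}$. We claim that
$$\frac bn\sum_j(1-\cos kz_j)\ge\Delta\qquad(z\in\mathcal A).\tag{8}$$
The numbers $u_j=k|z_j|$ have root mean square $R\in[\rho,c_0]$ and mean at least $c_0R$. Those exceeding $\pi$ contribute at most $R^2/\pi\le c_0R/2$ to the mean. By Cauchy–Schwarz, the mean of $u_j^2\mathbf 1_{u_j\le\pi}$ is at least $c_0^2\rho^2/4$. Since $1-\cos u\ge2u^2/\pi^2$ on $[0,\pi]$, (8) follows.

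*Step 2: two density ratios.* Let $x^*$ be the true coefficient vector, $e^*$ its projection onto $E$, and $\zeta=e^*+y=x^*+\sigma\xi$. Let $h$ be the density of $\zeta$. Then $\pi^E$ has density proportional to $e\mapsto h(e+y)$. Let $h_1$ and $h_0$ be the averages of $h(\cdot+z)$ over $z\in\mathcal A$ and over the ball of radius $r_0$ in $E$, respectively.

The function $\Psi(x)=n^{-1}\sum_j\cos(kx_j)$ is $k/\sqrt n$-Lipschitz. Except with probability $e^{-n/2}$ we have $|\xi|\le2\sqrt n$, and then the noise changes $\Psi$ by at most $\Delta/4$. The mean of $\Psi(x^*)$ is $-b$. By evenness of the prior and (8), the mean of $\Psi(x^*-z)$ is at least $-b+\Delta$ for $z\in\mathcal A$.

Let $S=\{\Psi\le-b+\Delta/2\}$. Hoeffding's inequality bounds both $\int_{S^c}h$ and $\int_Sh_1$ by $2e^{-5\gamma n}$. Consequently,
$$\mathbb P\big(h_1(\zeta)>e^{-4\gamma n}h(\zeta)\big)\le\int_{S^c}h+e^{4\gamma n}\int_Sh_1\le4e^{-\gamma n}.\tag{9}$$

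Let $g$ be the prior density on $\mathbb R^n$. For $k\ge1$ we have $V_j''\le2k^2$, and so $g(x)^2/g(x+z)\le e^{2k^2|z|^2}g(x-z)$. Data processing for the $\chi^2$ divergence then gives
$$\int\frac{h^2}{h(\cdot+z)}\le e^{2k^2|z|^2}\le e^{\gamma n}\qquad(|z|\le r_0).$$
By Jensen's and Markov's inequalities,
$$\mathbb P\big(h(\zeta)>e^{2\gamma n}h_0(\zeta)\big)\le e^{-\gamma n}.\tag{10}$$

*Step 3: most points lie in isolated clusters.* Call $e\in E$ *good* if
$$\pi^E(e+\mathcal A)\le e^{-\gamma n}\,\pi^E(\mathbb B(e,r)),$$
where $\mathbb B(e,r)$ is the open ball in $E$. The volume of $\mathcal A$ is at most $(8\rho/\varepsilon)^m\le e^{\gamma n}$ times that of the ball of radius $r_0\le r$. By (9) and (10), $e^*$ is good with probability at least $1-5e^{-\gamma n}$.

Given $y$, the law of $e^*$ is $\pi^E$. By Markov's inequality, with probability at least $1-50e^{-\gamma n}$ over $y$, the good points have mass at least $9/10$. Fix such a $y$.

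Take a maximal family $(e_i)$ of good points with mutual distances at least $2r$. If two of them were within distance $7r$, the $r$-ball of each would lie in the annulus of the other. Each ball would then have at most $e^{-\gamma n}$ times the mass of the other, which is impossible. So all mutual distances exceed $7r$.

*Step 4: the slow observable.* The density of $\pi^E$ with respect to the standard Gaussian on $E$ is at most $e^{2\omega n}$. Every ball of radius $3r$ therefore has mass at most $e^{2\omega n}(9\mathrm e\,r^2/m)^{m/2}$. For large $n$ we have $r^2/m\le2\rho^2/(\eta k^2)$. Fix $k$ so large that this mass is at most $e^{-n}$.

Let $F$ equal $1$ on $[0,2r]$, vanish beyond $3r$, and be affine in between. Set
$$f(e)=\sum_i\pm F(|e-e_i|),$$
viewed as a function of $x$. The supports are disjoint, so $|f|\le1$. By maximality, $|f|=1$ on the good set.

Choose each sign opposite to the accumulated mean of the previous terms. Then $|\int f\,d\pi^E|\le e^{-n}$, and so $\operatorname{Var}f\ge1/2$. The gradient of $f$ is supported in the annuli $e_i+\mathcal A$. For $P\preceq C_\mu$ and large $n$,
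$$\mathcal E_P(f)\le r^{-2}e^{-\gamma n}\sum_i\pi^E(\mathbb B(e_i,r))\le e^{-\gamma n}.\qquad∎$$

## D Illustrations: Additional Details

**Cosine priors.** With $x=\sqrt{2\omega_j/\pi}\,z$, we have $V_j(x)=\frac{2\omega_j}\pi V(z)$, where $V(z)=\frac{z^2}2+\frac\pi2\cos z$. This function is even and decreases on $[0,\pi/2]$. It has $V'(\pi/2)=0$ and is convex on $[\pi/2,3\pi/2]$.

Since $V(z+2\pi)-V(z)$ is affine, the convex envelope is obtained by taking chords over the intervals $[-\pi/2,\pi/2]+2\pi\mathbb Z$. Thus
$$\operatorname{def}(V)=\operatorname{def}_{1/2}(V)=V(0)-V(\pi/2)=\frac\pi2-\frac{\pi^2}8,$$
which gives $\Gamma_N=(1-\pi/4)\Omega_N$. On the first $N+1$ modes, the kernel of the difference operator is the line through the wells $\pm(\sqrt{\pi\omega_j/2})_j$. The argument of A.1–A.2 applies to this line with $h=0$ and $\sigma\to0$.

**The diffusion time.** The potential at time $\tau\le1$ is $x^2/2+\psi_j^\tau$, where
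$$\psi_j^\tau(x)=-\log\mathbb E\exp\big(-\psi_j(e^{-\tau/2}x+\sqrt{1-e^{-\tau}}Z)\big).$$
We have $|\psi_j^\tau|\le\omega_j$ and $|(\psi_j^\tau)''|\le\|\psi_j''\|_\infty+\|\psi_j'\|_\infty^2\le\pi$. So Assumption 1 holds uniformly in $\tau$. Below, the $c_i$ are absolute constants.

Since $\|\psi_j'\|_\infty=\sqrt{\pi\omega_j/2}$, smoothing changes the values at $0$ and $\pm\sqrt{\pi\omega_j/2}$ by at most $c_1\sqrt{\omega_j\tau}$. Hence $\delta_j(1/2)\ge\omega_j/10$ whenever $\omega_j\ge c_2\tau$.

Differentiating the Gaussian kernel twice gives $(\psi_j^\tau)''\ge-c_3\omega_j/\tau$. So the potential is $\frac12$-strongly convex whenever $\omega_j\le c_4\tau$. Theorem 3.1 and the first bound in A.3 now yield
$$\tfrac1{10}\sum_{\omega_j\ge c_2\tau}\omega_j-O(1)\le\log\sup_NT_N\le2\sum_{\omega_j>c_4\tau}\omega_j+\log2 .$$
Both sums have order $\tau^{-(1-a)/a}$.

**The prefactor.** Take a smooth even convex $V$ that is constant on $[-1,1]$, with $V-z^2/2$ constant outside a compact set. Let $V_j(x)=w_jV(x/\sqrt{w_j})$, where $w_j$ is decreasing and square-summable but not summable. Then $\Gamma_N=0$, and $\omega_j$ is a fixed multiple of $w_j$.

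Put $s=\sum_{j\le N}w_j$. On the line through $0$ in the direction $(\sqrt{w_j})_{j\le N}$, the potential is $sV(t/\sqrt s)$. The density of $\nu_0$ is therefore at most $1/(2\sqrt s)$, so its variance is at least $s/3$. Lemma A.1 gives $T_N\ge s/3$.

**Decay of the perturbations.** For small $\varepsilon>0$, let $q=1$ on $[0,\frac14]\cup[1-\varepsilon,1]$ and $q=\varepsilon$ elsewhere. Put $g=q\,e^{-x^2/2}\mathbf 1_{[0,1]}$. Then
$$g*g(\tfrac14)\asymp1,\qquad g*g(\tfrac32)\asymp\varepsilon^2,\qquad g*g(2-\varepsilon)\asymp\varepsilon .$$
The middle point is a convex combination of the other two, with weight $\frac57+o(1)$ on the last. Hence
$$\operatorname{def}(-\log g*g)\ge\big(\tfrac97-o(1)\big)\log(1/\varepsilon).$$
Fix $\varepsilon$ so that these three points give a defect strictly greater than $\log(1/\varepsilon)$.

Approximate $g$ in $L^2$ by $e^{-V}$, with $V=U+\psi$ chosen as follows. The function $U-x^2/2$ is smooth and convex, vanishes on $[0,1]$, and has bounded second derivative. The function $\psi$ is smooth, has bounded second derivative, and takes values in $[0,\log(1/\varepsilon)]$. Self-convolutions converge pointwise under $L^2$ approximation. So for a close approximation, the potential $\widetilde V$ of $(x_1+x_2)/\sqrt2$ satisfies
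$$\operatorname{def}(\widetilde V)>\log(1/\varepsilon)\ge\operatorname{def}(V)>0 .$$

It remains to check that A.2 applies to $\widetilde V$. Let $W(s,t)=V(\frac{s+t}{\sqrt2})+V(\frac{s-t}{\sqrt2})$. Then
$$\widetilde V''(s)=\mathbb E[\partial_s^2W\mid s]-\operatorname{Var}(\partial_sW\mid s).$$
This is bounded, because $\nabla^2W$ is bounded and the conditional law of $t$ has Poincaré constant at most $\varepsilon^{-2}$ by (F1) and (F2). Also $\widetilde V(s)\ge s^2/4-\text{const}$.

Apply the proof of Theorem 3.1 to the independent orthonormal coordinates $(x_{2j-1}+x_{2j})/\sqrt2$, for $j\le N$. It gives $\log T_N\ge N\operatorname{def}(\widetilde V)-O(1)$, whereas $\Gamma_N=N\operatorname{def}(V)$. ∎
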